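\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{kfg}{Fixed point theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cad}{\mathcal{C}_{ad}}
\newcommand{\ub}{\overline{u}}
\newcommand{\yb}{\overline{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[First-order conditions by a fixed point argument]{A short proof of first-order conditions for the optimal control of nonsmooth monotone semilinear elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the stationarity results of Dong, Hinterm\"uller, Papafitsoros and V\"olkner. They concern a tracking problem with convex control constraints, governed by a semilinear elliptic equation whose nonlinearity is nondecreasing, Lipschitz on bounded sets and directionally differentiable in the state. One application of the Kakutani--Fan--Glicksberg theorem shows that every $B$-stationary control is $C$-stationary. No smoothing or auxiliary control problem is used, and piecewise continuous differentiability of the nonlinearity is not needed. The identity behind this argument also gives the equivalence of $B$- and strong stationarity under the constraint qualifications of those authors.
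\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
The subject of this note is the problem
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
&\text{minimize}\quad \tfrac12\|y-g\|_{L^2(\Omega)}^2+\tfrac{\alpha}{2}\|u\|_{L^2(\Omega)}^2
\quad\text{over } (y,u)\in H_0^1(\Omega)\times\Cad,\\
&\text{subject to}\quad -\Delta y+f(\cdot,y)=u\quad\text{in }\Omega .
\end{aligned}
\end{equation}
The data are a bounded Lipschitz domain $\Omega\subset\R^d$ with $d\ge2$, a target $g\in L^2(\Omega)$, a weight $\alpha>0$, and a nonempty convex set $\Cad\subset L^q(\Omega)$, where $q\ge2$ and $q>d/2$. In its second variable, $f$ is nondecreasing, Lipschitz on bounded sets and directionally differentiable; see $(A_1)$--$(A_4)$ below. An example is a ReLU neural network that is nondecreasing in $y$.

Dong, Hinterm\"uller, Papafitsoros and V\"olkner \cite{DHPV} derived first-order conditions for \eqref{P}, with $\Cad$ closed and bounded. Their main result is the set of implications proved in \cite[Section~5]{DHPV} and collected in Figure~1 there. Local minimizers are $B$-stationary and weakly stationary. They are $C$-stationary if $f(x,\cdot)$ is piecewise continuously differentiable ($PC^1$). Strong stationarity implies $B$-stationarity, and there are converse statements under constraint qualifications.

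Most of the work lies in producing an adjoint state. In \cite{DHPV} this is done by the regularization method of \cite{Barbu,MP}, which is also used in \cite{Betz,CCMW,NS}. One mollifies $f$, differentiates the smoothed solution maps, approximates the given minimizer by minimizers of penalized smooth problems, and passes to the limit in their optimality systems. A further argument places the limiting coefficient in Clarke's generalized gradient. All of this starts from a minimizer, so \cite{DHPV} uses a second construction, modelled on \cite{CCMW}, for points that are only known to be $B$-stationary. Nhu and Son \cite{NhuSon} avoid smoothing for a related planar problem with unilateral bounds and a $PC^1$ nonlinearity with one kink. They use the strong maximum principle to approach the control by points where the solution map is differentiable.

We replace both constructions of \cite{DHPV} by one observation. Any coefficient $\zeta$ between the two one-sided slopes of $f$ defines an adjoint state, and hence a projected negative ``gradient'' $h_\zeta$. The linearized state in direction $h_\zeta$ selects slopes in turn: the right slope where it is positive and the left slope where it is negative. By a fixed point theorem, some $\zeta$ selects itself. For this $\zeta$, the directional derivative of the objective along $h_\zeta$ is exactly $-\|h_\zeta\|_{L^2(\Omega)}^2$. At a $B$-stationary point this forces $h_\zeta=0$, which gives $C$-stationarity.

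In this way we obtain all the implications of \cite[Section~5]{DHPV}, without the $PC^1$ hypothesis; see Theorem~\ref{thm:main}. Only textbook results are quoted in the proofs. The approximation results of \cite[Sections~3--4]{DHPV} are neither used nor reproved.

The closest precedent for our argument that we know is due to Harder \cite{Harder1,Harder2}. For finite-dimensional programs with complementarity constraints, he obtains multipliers as convex combinations of those of finitely many branch problems, and in \cite{Harder2} he finds the combination by the Poincar\'e--Miranda theorem. Combining a projection with a fixed point theorem is classical for variational inequalities \cite[Chapter~I]{KS}. Our contribution is the argument of Proposition~\ref{prop:C}. The treatment of the state equation is standard, and that of the sign condition condenses arguments from \cite{Betz,CCMW,DHPV}; see also \cite{Wachsmuth} for the obstacle problem.

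\subsection{Structure of the paper}
Section~\ref{sec:state} proves the two facts about the state equation that we need. Section~\ref{sec:stat} treats $B$-stationarity, weak and $C$-stationarity, and strong stationarity in turn, and ends with the main theorem.

\section{The nonsmooth state equation}\label{sec:state}

Our hypotheses on $f:\Omega\times\R\to\R$ are the standing ones of \cite{DHPV}.
\begin{itemize}
\item[$(A_1)$] $f(\cdot,s)$ is measurable for each $s\in\R$, and $f(\cdot,0)\in L^\infty(\Omega)$.
\item[$(A_2)$] For each $M>0$ there is $L(M)$ such that $|f(\cdot,s)-f(\cdot,s')|\le L(M)|s-s'|$ a.e.\ in $\Omega$ whenever $|s|,|s'|<M$.
\item[$(A_3)$] $f(x,\cdot)$ is nondecreasing for a.e.\ $x$.
\item[$(A_4)$] $f(x,\cdot)$ has a left and a right derivative at every point, for a.e.\ $x$.
\end{itemize}
A single null set serves for all $M,s,s'$ in $(A_2)$: take them rational first and then use $(A_3)$. In particular, $f$ is a Carath\'eodory function.

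We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and set $s^\pm:=\max(\pm s,0)$ and
\[
Y:=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\},
\]
with the graph norm. The space $H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|$. By Rellich's theorem, $L^2(\Omega)$ embeds compactly into $H^{-1}(\Omega)$. For $b:\Omega\times\R\to\R$ we abbreviate $x\mapsto b(x,v(x))$ by $b(v)$.

\subsection{Existence and uniqueness}
Let $b$ be nondecreasing in its second variable, and let $v_1,v_2\in Y$ satisfy $-\Delta v_i+b(v_i)=r_i\in L^2(\Omega)$. Testing the difference of the equations with $v_1-v_2$ gives
\begin{equation}\label{energy}
\|\nabla(v_1-v_2)\|\le\|r_1-r_2\|_{H^{-1}(\Omega)} .
\end{equation}

\begin{proposition}\label{prop:state}
Let $b$ satisfy $(A_1)$--$(A_3)$. The equation $-\Delta v+b(v)=r$ has exactly one solution $v\in Y$ in each of the following cases:
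\begin{enumerate}
\item[(i)] $r\in L^2(\Omega)$, and the constant in $(A_2)$ does not depend on $M$;
\item[(ii)] $r\in L^q(\Omega)$.
\end{enumerate}
In case \textup{(ii)}, $\|v\|_{L^\infty(\Omega)}\le c\,\|r-b(0)\|_{L^q(\Omega)}$ with $c=c(\Omega,q)$.
\end{proposition}

\begin{proof}
Uniqueness follows from \eqref{energy}. In case (i), the map $v\mapsto-\Delta v+b(v)$ from $H_0^1(\Omega)$ to its dual is Lipschitz and strongly monotone. Such a map is bijective \cite[Theorem~25.B]{Zeidler}, and the equation shows that $v\in Y$.

In case (ii), let $w\in H_0^1(\Omega)$ solve $-\Delta w=|r-b(0)|$. Since $q>d/2$, the maximum principle and Stampacchia's bound for Poisson's equation \cite[Theorems~8.1 and~8.16]{GT} give
\[
0\le w\le k:=c\,\|r-b(0)\|_{L^q(\Omega)} .
\]
Let $v$ be the solution given by (i) for $\tilde b(x,s):=b(x,\max(-k,\min(s,k)))$. On $\{v>w\}$ we have $\tilde b(v)\ge b(0)$, and so $-\Delta(v-w)\le0$ there. Testing with $(v-w)^+$ yields $v\le w$, and $v\ge-w$ follows symmetrically. Hence $|v|\le k$ and $\tilde b(v)=b(v)$.
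\end{proof}

The choice $b=f$ defines the control-to-state map $S:L^q(\Omega)\to Y\cap L^\infty(\Omega)$.

\subsection{Directional derivative of the control-to-state map}
For the rest of the paper, fix $\ub\in\Cad$ and $\yb:=S(\ub)$. Let $f'_+(x)$ and $f'_-(x)$ be the right and left derivatives of $f(x,\cdot)$ at $\yb(x)$. As limits of difference quotients, they are measurable, nonnegative and essentially bounded. The derivative of $f(x,\cdot)$ at $\yb(x)$ in direction $s$ is
\[
\varphi(x,s):=f'_+(x)\,s^+-f'_-(x)\,s^- .
\]
By Proposition~\ref{prop:state}(i), for each $h\in L^2(\Omega)$ the equation
\begin{equation}\label{lin}
-\Delta z+\varphi(z)=h
\end{equation}
has a unique solution $z=:D(h)\in Y$. The map $D:L^2(\Omega)\to H_0^1(\Omega)$ is positively homogeneous, and it is Lipschitz by \eqref{energy}.

\begin{proposition}\label{prop:diff}
If $t_n\downarrow0$ and $h_n\to h$ in $L^q(\Omega)$, then $z_n:=(S(\ub+t_nh_n)-\yb)/t_n\to D(h)$ in $Y$.
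\end{proposition}

\begin{proof}
Put $z:=D(h)$ and $\varphi_n(x,s):=\big(f(x,\yb(x)+t_ns)-f(x,\yb(x))\big)/t_n$. The functions $\varphi_n$ vanish at $s=0$ and satisfy $(A_1)$--$(A_3)$ with constants independent of $n$. Moreover,
\[
-\Delta z_n+\varphi_n(z_n)=h_n,\qquad -\Delta z+\varphi_n(z)=h+\varphi_n(z)-\varphi(z).
\]
Proposition~\ref{prop:state}(ii), applied to $\varphi$ and to $\varphi_n$, bounds $z$ and all $z_n$ uniformly in $L^\infty(\Omega)$. Thus $\varphi_n(z)\to\varphi(z)$ in $L^2(\Omega)$ by $(A_4)$ and dominated convergence, and \eqref{energy} gives $z_n\to z$ in $H_0^1(\Omega)$. The common Lipschitz bound now gives $\|\varphi_n(z_n)-\varphi_n(z)\|\to0$, so $\Delta z_n\to\Delta z$ in $L^2(\Omega)$.
\end{proof}

\section{Stationarity conditions}\label{sec:stat}

Let $\mathcal J(u):=\frac12\|S(u)-g\|^2+\frac\alpha2\|u\|^2$. By a local minimizer we mean one of $\mathcal J$ on $\Cad$ with respect to the $L^q$-norm. Proposition~\ref{prop:diff} shows that the derivative of $\mathcal J$ at $\ub$ in a direction $h\in L^q(\Omega)$ is
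\[
j(h):=\ip{\yb-g}{D(h)}+\alpha\ip{\ub}{h}.
\]
This formula defines a continuous, positively homogeneous function on all of $L^2(\Omega)$.

\medskip
\textbf{B-stationarity.}
The contingent cone $T_{\Cad}(\ub)$ consists of the $L^q$-limits of sequences $(u_n-\ub)/t_n$ with $u_n\in\Cad$ and $t_n\downarrow0$. The control $\ub$ is \emph{$B$-stationary} if $j\ge0$ on $T_{\Cad}(\ub)$. It is convenient to work with the closed convex cone
\[
K:=\text{the closure in $L^2(\Omega)$ of }\{t(u-\ub):t\ge0,\ u\in\Cad\}.
\]
Convexity gives $\Cad-\ub\subset T_{\Cad}(\ub)\subset K$. By continuity and homogeneity of $j$,
\begin{equation}\label{B}
\ub\text{ is $B$-stationary}\iff j\ge0\text{ on }\Cad-\ub\iff j\ge0\text{ on }K .
\end{equation}

\begin{proposition}\label{prop:B}
If $\ub$ is a local minimizer, then it is $B$-stationary.
\end{proposition}

\begin{proof}
For $u\in\Cad$ we have $j(u-\ub)=\lim_{t\downarrow0}\big(\mathcal J(\ub+t(u-\ub))-\mathcal J(\ub)\big)/t\ge0$.
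\end{proof}

\textbf{Weak and C-stationarity.}
The control $\ub$ is \emph{weakly stationary} if there are a nonnegative $\zeta\in L^\infty(\Omega)$ and $p\in Y$ such that
\begin{align}
-\Delta p+\zeta p&=\yb-g,\label{adj}\\
\ip{p+\alpha\ub}{u-\ub}&\ge0\quad\text{for all }u\in\Cad.\label{vi}
\end{align}
Note that \eqref{vi} is equivalent to $\ip{p+\alpha\ub}{\cdot\,}\ge0$ on $K$. The control is \emph{$C$-stationary} if, moreover, $\zeta(x)\in\partial f(x,\yb(x))$ for a.e.\ $x$. Here $\partial f(x,s)$ is Clarke's generalized gradient \cite{Clarke} in the second variable. It is the closed interval between the lower and upper limits of $(f(x,s_1)-f(x,s_2))/(s_1-s_2)$ as $s_1,s_2\to s$ with $s_1\neq s_2$, so it contains both one-sided derivatives. The inclusion therefore holds for every member of
\[
Z:=\{\zeta\in L^2(\Omega):\ \min(f'_-,f'_+)\le\zeta\le\max(f'_-,f'_+)\ \text{a.e.}\}.
\]
If $f(x,\cdot)$ is $PC^1$ for a.e.\ $x$, the inclusion is equivalent to $\zeta\in Z$.

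For each nonnegative $\zeta\in L^\infty(\Omega)$, Proposition~\ref{prop:state}(i) gives a unique solution $p_\zeta\in Y$ of \eqref{adj}. Everything below rests on the following identity, which also underlies \cite[Propositions~5.7 and~5.9]{DHPV}.

\begin{lemma}\label{lem:id}
Let $0\le\zeta\in L^\infty(\Omega)$, $h\in L^2(\Omega)$ and $z=D(h)$. Then
\begin{equation}\label{id}
j(h)=\ip{p_\zeta+\alpha\ub}{h}+\ip{p_\zeta}{\zeta z-\varphi(z)} .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{adj} and \eqref{lin}, $\ip{\yb-g}{z}=\ip{p_\zeta}{-\Delta z+\zeta z}=\ip{p_\zeta}{h+\zeta z-\varphi(z)}$.
\end{proof}

We shall make the last term of \eqref{id} vanish by means of a classical result \cite{Fan,Glicksberg}; see also \cite[Corollary~17.55]{AB}.

\begin{kfg}[Kakutani--Fan--Glicksberg]
Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space. Let $\Phi$ assign to each point of $X$ a nonempty convex subset of $X$, and suppose that the graph of $\Phi$ is closed. Then $\xi\in\Phi(\xi)$ for some $\xi\in X$.
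\end{kfg}

\begin{proposition}\label{prop:C}
If $\ub$ is $B$-stationary, then $p_\zeta$ satisfies \eqref{vi} for some $\zeta\in Z$. In particular, $\ub$ is $C$-stationary.
\end{proposition}

\begin{proof}
Give $Z$ the weak topology of $L^2(\Omega)$. As a nonempty, closed, bounded, convex subset of a separable Hilbert space, it is compact and metrizable in this topology. Let $\Pi_K$ be the $L^2$-projection onto $K$. For $\zeta\in Z$ put
\[
h_\zeta:=\Pi_K(-p_\zeta-\alpha\ub),\qquad z_\zeta:=D(h_\zeta),\qquad
\Phi(\zeta):=\{\eta\in Z:\ \eta z_\zeta=\varphi(z_\zeta)\}.
\]

\emph{Step 1: $\Phi$ has a fixed point.}
The set $\Phi(\zeta)$ is convex, and it contains the function equal to $f'_+$ on $\{z_\zeta>0\}$ and to $f'_-$ elsewhere. To see that the graph is closed, let $\zeta_n\rightharpoonup\zeta$ and $\eta_n\rightharpoonup\eta$ in $Z$ with $\eta_n\in\Phi(\zeta_n)$. Since $Z$ is bounded in $L^\infty(\Omega)$, weak convergence in $L^2(\Omega)$ persists when these sequences are multiplied by a fixed $L^2$-function. We have $-\Delta p_\zeta+\zeta_np_\zeta=\yb-g+(\zeta_n-\zeta)p_\zeta$, so \eqref{energy} and the compact embedding give
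\[
\|\nabla(p_{\zeta_n}-p_\zeta)\|\le\|(\zeta_n-\zeta)p_\zeta\|_{H^{-1}(\Omega)}\to0 .
\]
As $\Pi_K$ and $D$ are Lipschitz, $z_{\zeta_n}\to z_\zeta$ in $L^2(\Omega)$. Taking weak limits in
\[
\eta_nz_\zeta+\eta_n(z_{\zeta_n}-z_\zeta)=\varphi(z_{\zeta_n})
\]
yields $\eta\in\Phi(\zeta)$. Hence the fixed point theorem applies.

\emph{Step 2: every fixed point satisfies \eqref{vi}.}
Let $\zeta\in\Phi(\zeta)$. The projection onto the closed convex cone $K$ is characterized by $h_\zeta\in K$ and
\begin{equation}\label{proj}
\ip{p_\zeta+\alpha\ub+h_\zeta}{h}\ge0\quad\text{for all }h\in K,\quad\text{with equality for }h=h_\zeta .
\end{equation}
Since $\zeta z_\zeta=\varphi(z_\zeta)$, we obtain from \eqref{B}, \eqref{id} and \eqref{proj} that
\[
0\le j(h_\zeta)=\ip{p_\zeta+\alpha\ub}{h_\zeta}=-\|h_\zeta\|^2 .
\]
Thus $h_\zeta=0$, and \eqref{proj} becomes \eqref{vi}.
\end{proof}

\begin{remark}\label{rem:box}
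Call $\Cad$ a \emph{box} if $\Cad=\{u\in L^q(\Omega):u_a\le u\le u_b\text{ a.e.}\}$, where $u_a,u_b\in L^\infty(\Omega)$ and $u_a<u_b$ a.e. For a box, \eqref{vi} holds if and only if there are nonnegative $\mu_a,\mu_b\in L^2(\Omega)$ with
\[
p+\alpha\ub+\mu_b-\mu_a=0,\qquad \mu_a(\ub-u_a)=\mu_b(u_b-\ub)=0 .
\]
Indeed, these relations give $(p+\alpha\ub)(u-\ub)=\mu_a(u-u_a)+\mu_b(u_b-u)\ge0$. Conversely, put $\mu_a:=(p+\alpha\ub)^+$ and $\mu_b:=(p+\alpha\ub)^-$. Testing \eqref{vi} with $u=u_a$ on $\{\mu_a>0\}$ and $u=u_b$ elsewhere gives $\ip{\mu_a}{\ub-u_a}+\ip{\mu_b}{u_b-\ub}\le0$. Both integrands are nonnegative, so they vanish.
\end{remark}

\textbf{Strong stationarity.}
The control $\ub$ satisfies the \emph{sign condition} on a measurable set $A\subset\Omega$ if it is $C$-stationary with a pair $(\zeta,p)$ for which
\begin{equation}\label{sign}
f'_+\,p\le\zeta p\le f'_-\,p
\end{equation}
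holds a.e.\ on $A$. It is \emph{strongly stationary} if this is so for $A=\Omega$. These inequalities govern the last term of \eqref{id}, because
\begin{equation}\label{rest}
\ip{p}{\zeta z-\varphi(z)}=\ip{(\zeta-f'_+)p}{z^+}+\ip{(f'_--\zeta)p}{z^-}.
\end{equation}

\begin{proposition}\label{prop:SB}
If $\ub$ is strongly stationary, then it is $B$-stationary.
\end{proposition}

\begin{proof}
For $h\in K$, the first term on the right of \eqref{id} is nonnegative by \eqref{vi}. The second is nonnegative by \eqref{sign} and \eqref{rest}.
\end{proof}

For the converse, we regard $L^2(U)$ as a subspace of $L^2(\Omega)$ through extension by zero.

\begin{proposition}\label{prop:BS}
Let $\ub$ be $B$-stationary, and let $0\le\zeta\in L^\infty(\Omega)$ and $p\in Y$ satisfy \eqref{adj}--\eqref{vi}. Then \eqref{sign} holds a.e.\ on every open set $U\subset\Omega$ with $L^2(U)\subset K$.
\end{proposition}

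\begin{proof}
Take $z\in C_c^\infty(U)$ and put $h:=-\Delta z+\varphi(z)\in L^2(U)$, so that $z=D(h)$. Since $\pm h\in K$, we have $\ip{p+\alpha\ub}{h}=0$. By \eqref{id} and \eqref{B}, the quantity \eqref{rest} equals $j(h)\ge0$. Letting $z$ range over the nonnegative test functions gives the first inequality in \eqref{sign}. The nonpositive ones give the second.
\end{proof}

It remains to state the constraint qualifications of \cite{DHPV}. Let $\Omega_f:=\{f'_+\ne f'_-\}$ be the set of points $x$ for which $f(x,\cdot)$ is not differentiable at $\yb(x)$. It is measurable because $f'_\pm$ are. For a box, let $\Omega_{a,b}:=\{\ub=u_a\}\cup\{\ub=u_b\}$, formed with any fixed representatives. With $|\cdot|$ denoting Lebesgue measure, the two conditions are
\begin{gather}
T_{\Cad}(\ub)\text{ is dense in }L^2(\Omega),\label{CQ}\tag{$CQ$}\\
\Cad\text{ is a box and }|\Omega_f\cap\overline{\Omega_{a,b}}|=0.\label{CQf}\tag{$CQ_f$}
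\end{gather}

\begin{theorem}\label{thm:main}
Let the data of \eqref{P} be as in Section~1, let $f$ satisfy $(A_1)$--$(A_4)$, and let $\ub\in\Cad$.
\begin{enumerate}
\item[(i)] If $\ub$ is a local minimizer, or is strongly stationary, then it is $B$-stationary.
\item[(ii)] If $\ub$ is $B$-stationary, then it is $C$-stationary, and hence weakly stationary, with a multiplier $\zeta\in Z$.
\item[(iii)] If $\ub$ is $B$-stationary and $\Cad$ is a box, then $\ub$ satisfies the sign condition on $\Omega\setminus(\Omega_f\cap\overline{\Omega_{a,b}})$.
\item[(iv)] If \eqref{CQ} or \eqref{CQf} holds, or if $|\Omega_f|=0$, then $\ub$ is $B$-stationary if and only if it is strongly stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) consists of Propositions~\ref{prop:B} and~\ref{prop:SB}, and part (ii) is Proposition~\ref{prop:C}. For the rest, let $\ub$ be $B$-stationary and take any $\zeta\in Z$ for which $p=p_\zeta$ satisfies \eqref{vi}. On $\Omega\setminus\Omega_f$ we have $\zeta=f'_+=f'_-$ a.e., so \eqref{sign} holds there.

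Suppose that $\Cad$ is a box, and put $U:=\Omega\setminus\overline{\Omega_{a,b}}$. For $h\in L^2(U)$, the functions
\[
h_n:=\max\big(n(u_a-\ub),\,\min(h,\,n(u_b-\ub))\big)\in n(\Cad-\ub)
\]
satisfy $|h_n|\le|h|$. They converge to $h$ a.e., because $u_a<\ub<u_b$ a.e.\ on $U$. Hence $L^2(U)\subset K$, and Proposition~\ref{prop:BS} gives \eqref{sign} on $U$. This proves (iii).

Strong stationarity now follows if \eqref{CQf} holds or if $|\Omega_f|=0$. Under \eqref{CQ} we have $K=L^2(\Omega)$, and Proposition~\ref{prop:BS} applies with $U=\Omega$. Together with (i), this proves (iv).
\end{proof}

\begin{figure}[ht]
\[
\begin{array}{ccccccc}
\fbox{local minimizer}&\Longrightarrow&\fbox{$B$-stationary}&\Longrightarrow&\fbox{$C$-stationary}&\Longrightarrow&\fbox{weakly stationary}\\[6pt]
&&\big\Uparrow\qquad\big\Downarrow{\scriptstyle(*)}&&&&\\[6pt]
&&\fbox{strongly stationary}&&&&
\end{array}
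\]
\caption{Implications under $(A_1)$--$(A_4)$. The arrow $(*)$ assumes \eqref{CQ}, \eqref{CQf} or $|\Omega_f|=0$.}
\label{fig}
\end{figure}

Figure~\ref{fig} displays the result. In the numbering of \cite{DHPV}, part (i) gives Propositions~5.1 and~5.7. Parts (i) and (ii), with Remark~\ref{rem:box}, give Propositions~5.2 and~5.6. Parts (iii) and (iv) give Propositions~5.9 and~5.10. Assumption~5.3 of that paper (the $PC^1$ property) is not needed, and its Assumption~5.8 (measurability of $\Omega_f$) always holds.

\section{Conclusion}

Under $(A_1)$--$(A_4)$, the relations between the stationarity notions for \eqref{P} all come from the identity \eqref{id}. A fixed point cancels its last term and yields $C$-stationarity, while the sign of that term accounts for strong stationarity. Local optimality is used only to obtain $B$-stationarity. The argument is not constructive, and it says nothing about the convergence of smoothed problems, for which we refer to \cite{DHPV}.

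\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem{Barbu} V. Barbu, \emph{Optimal Control of Variational Inequalities}, Pitman, 1984.

\bibitem{Betz} L. Betz, Strong stationarity for a highly nonsmooth optimization problem with control constraints, \emph{Math. Control Relat. Fields} 13 (2023).

\bibitem{CCMW} C. Christof, C. Clason, C. Meyer and S. Walther, Optimal control of a non-smooth semilinear elliptic equation, \emph{Math. Control Relat. Fields} 8 (2018), 247--276.

\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{DHPV} G. Dong, M. Hinterm\"uller, K. Papafitsoros and K. V\"olkner, First-order conditions for the optimal control of learning-informed nonsmooth PDEs, arXiv:2206.00297, 2022.

\bibitem{Fan} K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, \emph{Proc. Nat. Acad. Sci. U.S.A.} 38 (1952), 121--126.

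\bibitem{GT} D. Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Glicksberg} I.~L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.

\bibitem{Harder1} F. Harder, A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints, arXiv:2011.04474, 2020.

\bibitem{Harder2} F. Harder, New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints, arXiv:2109.01623, 2021.

\bibitem{KS} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.

\bibitem{MP} F. Mignot and J.-P. Puel, Optimal control in some variational inequalities, \emph{SIAM J. Control Optim.} 22 (1984), 466--476.

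\bibitem{NS} V.~H. Nhu and P.~Q. Sang, Optimality conditions and Lipschitz stability for non-smooth semilinear elliptic optimal control problems with sparse controls, arXiv:2209.04292, 2022.

\bibitem{NhuSon} V.~H. Nhu and N.~H. Son, Optimality conditions in terms of Bouligand generalized differentials for a nonsmooth semilinear elliptic optimal control problem with distributed and boundary control pointwise constraints, arXiv:2311.15669, 2023.

\bibitem{Wachsmuth} G. Wachsmuth, Strong stationarity for optimal control of the obstacle problem with control constraints, \emph{SIAM J. Optim.} 24 (2014), 1914--1932.

\bibitem{Zeidler} E. Zeidler, \emph{Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators}, Springer, 1990.

\end{thebibliography}

\end{document}
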